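# Byzantine Detection with Inexact Honest Workers: A Threshold at Twice the Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Aspis replicates each gradient task on $r$ of $K$ workers and cross-checks the results to contain $q<K/2$ Byzantine workers. Its bound on the fraction of distorted tasks is $\beta/2$, where $\beta=\binom{2q}{r}/\binom Kr$, and it assumes that honest workers agree exactly. We study how far this bound extends when honest results carry worst-case errors of norm at most $\tau$, and a task counts as distorted if the server's estimate is off by more than $c\tau$.

Optimizing over all assignments and randomized decoders, we find a threshold at $c=2$. For $c\ge2$, the optimal distortion is exactly $\beta/2$ in every norm. For $1\le c<2$, an attack that passes every consistency check forces distortion at least $\sqrt{\beta/(8r)}$ (for even $K$ and $r$). In the Euclidean norm with $c>\sqrt2$, a decoder achieves $O_c(\sqrt\beta)$ in every dimension, so the square root is the true loss. In the maximum norm with dimension at least $2^{r-1}$, the optimum for $1\le c<2$ is exactly the distortion of majority voting, so detection gains nothing.

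## 1 Introduction

A parameter server (PS) can defend distributed training against Byzantine workers by giving each *file* of samples to several workers. A majority vote loses a file once the adversaries hold most of its copies. Aspis, due to Konstantinidis and Ramamoorthy [1], compares workers across all files and does much better. If a small fraction $\delta$ of the workers is adversarial and the redundancy $r$ is fixed, voting loses a fraction of order $\delta^{\lceil r/2\rceil}$ of the files. The Aspis bound has order $\delta^r$.

This gain comes from equality tests, since two workers that disagree cannot both be honest. Honest machines do disagree, however, because of rounding, summation order or lossy compression. The authors of Aspis exclude such differences in their implementation and suggest that averaging or clustering would otherwise absorb them [1, Section 2]. We show that the answer depends on the accuracy demanded of the PS, and that it changes abruptly at twice the accuracy of a worker.

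### 1.1 Contributions

Suppose that honest reports lie anywhere within distance $\tau$ of the true gradient, and that the PS must estimate each file's gradient to within $c\tau$. Our lower bounds cover all assignments with redundancy $r$ and all decoders. Our upper bounds use the Aspis assignment and hold in expectation over the decoder's private coins.

(i) For $c\ge2$ and every norm, the optimal distortion fraction equals the Aspis value $\beta/2$. A decoder that runs in polynomial time for fixed $r$, given a test for whether points fit in a ball, attains it (Theorem 1).

(ii) For $1\le c<2$ and every norm, the distortion is at least roughly $\sqrt\beta$ (Theorem 2). In the Euclidean norm with $c>\sqrt2$, this is tight up to a factor $O_c(\sqrt r)$ when $K$ and $r$ are even (Theorem 4).

(iii) For $1\le c<2$ and the maximum norm in dimension $d\ge2^{r-1}$, the coordinate-wise median of each file is exactly optimal (Theorem 3).

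(iv) Suppose instead that honest workers have relative Euclidean error $\omega$, that $d\ge2$, and that the PS only needs a descent direction for each file. Then the value $\beta/2$ holds for $\omega<1/\sqrt2$, and the square-root lower bound holds for $\omega\ge1/\sqrt2$ (Corollary 1).

The table gives the base $\rho$ in the optimal distortion $\rho^{r+o(r)}$. Here $q=\lfloor\delta K\rfloor$ with $0<\delta<1/2$, and $K\to\infty$ before $r\to\infty$.

| Accuracy | Setting | Base $\rho$ |
|---|---|---|
| $c\ge2$ | any norm | $2\delta$ |
| $\sqrt2\le c<2$ | Euclidean | $\sqrt{2\delta}$ |
| $1\le c<2$ | maximum norm, $d\ge2^{r-1}$ | $2\sqrt{\delta(1-\delta)}$ |

For sufficiently small $\delta$, depending on $c$, the middle row extends to every $c\in(\sqrt{3/2},2)$. In dimension at least three it fails below $\sqrt{3/2}$ (Theorem 5).

### 1.2 Related Work

The first line of related work uses *redundancy with exact arithmetic*. DRACO [3] recovers the exact gradient when $r\ge2q+1$. DETOX [4] and ByzShield [5] use smaller redundancy with majority voting. Aspis and its journal version [2] add an agreement graph and are the closest to our work. Interactive schemes reach exact recovery with $r\ge q+1$ by letting the PS compute some gradients [6–8]. The latest of these works over a finite field and lists numerical stability as future work [8]. The lower bound in Theorem 1 is the Aspis attack combined with the usual symmetrization argument [3, 6].

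The second line concerns *verification of floating-point computations*. Verde [9] makes the computations reproducible, while TAO [10] accepts results within a tolerance. Their subject is the resolution of individual disputes. The idea of hiding an attack inside the variation among honest workers appears in ALIE [11].

The third line concerns *estimating a single vector* from reports of which a majority are accurate [12–14]. Triangle-inequality bounds and simplex configurations are familiar there, in particular from Hsu and Sabato [13]. In our problem a file may have an adversarial majority, and the files are coupled through a common set of adversaries.

Among our tools, Lemma 2 adapts the proof of Jung's theorem [15]. Algorithm 1 extends the high-degree rule for vertex cover [16], which Aspis also uses, from pairs to larger sets. Theorem 5 uses the second-moment argument of the multivariate covering lemma [17].

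## 2 Distributed Training Formulation

We consider one iteration. Let $\mathcal U$ be the set of $K$ workers, and let $1\le r\le K$ and $q<K/2$. Fix a norm on $\mathbb R^d$, a tolerance $\tau>0$ and an accuracy factor $c\ge1$.

**Task assignment:** Each of $f$ files is given to a group of $r$ workers. We write $F$ for both a file and its group. Different files may have the same group. The *Aspis assignment* has one file for each $r$-subset of $\mathcal U$.

**Adversary model:** File $F$ has a true gradient $g_F\in\mathbb R^d$, and each $v\in F$ reports a vector $x_{F,v}$. A report $x$ is *valid for* $g$ if $\|x-g\|\le\tau$. A *scenario* consists of gradients, reports and a set $A$ of at most $q$ adversaries, such that $x_{F,v}$ is valid for $g_F$ whenever $v\notin A$. The scenario may depend on the assignment and the decoder. In particular, honest errors are worst-case within the tolerance.

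**Decoding:** The PS knows $q$ and $\tau$, sees all reports and computes no gradients itself. It outputs an estimate $\hat g_F$ for each file and may toss coins after receiving the reports. The estimate is *correct* if $\|\hat g_F-g_F\|\le c\tau$. Otherwise the file is *distorted*.

**Metrics:** We study

$$\epsilon^*(c)=\inf_{\text{assignment, decoder}}\ \sup_{\text{scenario}}\ \mathbb E\,[\text{fraction of distorted files}].$$

Let $X$ be the size of the intersection of a fixed $r$-set with a uniformly random $q$-set of workers. Our two reference quantities are

$$\beta=\frac{\binom{2q}{r}}{\binom Kr},\qquad \epsilon^{\rm maj}=\Pr[X>r/2]+\tfrac12\Pr[X=r/2].$$

The second is the worst-case distortion of majority voting, with random tie-breaking, on the Aspis assignment under exact arithmetic.

## 3 Adversarial Detection

Call a collection of reports *consistent* if all of them are valid for one vector, which we call a *witness*. If a consistent collection contains even one honest report, its witness is within $2\tau$ of the truth. So for $c\ge2$ it suffices to find such a collection in each file.

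An agreement graph does not capture consistency. The vertices of an equilateral triangle of side $2\tau$ are pairwise consistent in the Euclidean norm, but they have no common witness. We therefore track *sets* of workers that must contain an adversary.

> **Algorithm 1: Set-based detection on the Aspis assignment.**
>
> 1. For each file $F$ and nonempty $P\subseteq F$, mark $P$ as *refuted* if its reports on $F$ are inconsistent.
> 2. Apply the following rules to sets of size at most $r$ until nothing changes.
>    - A superset of a refuted set is refuted.
>    - If $|P|<r$ and $P\cup\{v\}$ is refuted for more than $q$ workers $v\notin P$, then $P$ is refuted.
> 3. For each file $F$, start with $P=\emptyset$ and scan $F$ in a uniformly random order. Add the current worker to $P$ unless this would make $P$ refuted.
> 4. Output a witness for the reports of the final set $P$ on $F$, or any vector if $P$ is empty.

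The algorithm makes at most $2^rf$ consistency tests. For fixed $r$, its remaining work is polynomial in $f$. The theorems below are proved in the Appendix.

**Theorem 1.** *For every norm and every $c\ge2$, we have $\epsilon^*(c)=\beta/2$, and Algorithm 1 attains this value.*

**Remark 1.** The clique rule as printed in [1] does not attain $\beta/2$, even with exact arithmetic. Suppose the adversaries choose a set $D$ of $q-1$ honest workers and return a common wrong value on each file inside $A\cup D$. Then $\mathcal U\setminus D$ is the unique maximum clique, and the rule trusts it. This distorts $\binom{2q-1}{r}-\binom{q-1}{r}$ files, which for $(q,r)=(4,3)$ is $34$, above the stated bound of $28$. Our proofs do not rely on the analysis of that rule.

## 4 Silent Adversarial Strategies

Below $c=2$, the adversaries can do damage without creating any inconsistency. Suppose the reports on a scalar file are split between $+\tau$ and $-\tau$. If everyone is honest, the truth is $0$. If one side is adversarial, the truth may be $2\tau$ or $-2\tau$, depending on the side. No estimate is correct for both. The next lemma turns such configurations into lower bounds.

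**Lemma 1.** *Fix an assignment, a number $p\ge0$, and distributions $\pi_1,\dots,\pi_n$ on $q$-sets of workers. Call a file $F$ ambiguous if there are reports on $F$, vectors $g^0,\dots,g^n$ and sets $Z_1,\dots,Z_n\subseteq F$ such that:*

1. *all reports are valid for $g^0$, and the reports outside $Z_i$ are valid for $g^i$;*
2. *no estimate is correct for all of $g^1,\dots,g^n$;*
3. *$\Pr_{A\sim\pi_i}[Z_i\subseteq A]\ge p$ for every $i\ge1$.*

*If a fraction $\varphi$ of the files is ambiguous, every decoder has worst-case distortion at least $\varphi p/n$.*

*Proof.* Draw $i$ uniformly from $\{1,\dots,n\}$ and then draw $A\sim\pi_i$. On an ambiguous file use the given reports, with truth $g^i$ if $Z_i\subseteq A$ and truth $g^0$ otherwise. On the other files, let the truth and all reports equal one fixed nonzero vector. This is a scenario.

The reports, and hence the estimates, are independent of $(i,A)$. Each estimate for an ambiguous file is incorrect for some $g^j$ with $j\ge1$. That vector is the truth with probability at least $p/n$. ∎

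### 4.1 Arbitrary Norms

To use the scalar example, split the cluster into two halves and hide all the adversaries at random in one of them.

**Theorem 2.** *For every norm and $1\le c<2$,*

$$\epsilon^*(c)\ \ge\ \frac{\binom{q}{\lceil r/2\rceil}\binom{\lfloor K/2\rfloor}{\lfloor r/2\rfloor}}{2\binom Kr}.\tag{1}$$

*If $K$ and $r$ are even, the right-hand side is at least $\sqrt{\beta/(8r)}$.*

### 4.2 Coordinate-wise Tolerance

Numerical tolerances are often specified per coordinate. Each coordinate can then carry a different split of the group, and this removes the entire benefit of detection.

**Theorem 3.** *For the maximum norm with $d\ge2^{r-1}$ and $1\le c<2$, we have $\epsilon^*(c)=\epsilon^{\rm maj}$.*

Theorems 1 and 3 together determine $\epsilon^*(c)$ for all $c\ge1$ in this norm. For $r=3$, four coordinates suffice.

### 4.3 Relative Errors

The threshold also governs whether the PS can find a descent direction at all. A positive inner product with the true gradient is a standard requirement in robust aggregation [18].

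**Corollary 1.** *Assume that true gradients are nonzero. Call $x$ valid for $g$ if $\|x-g\|_2\le\omega\|g\|_2$, and call $\hat g$ correct if $\langle\hat g,g\rangle>0$. If $0\le\omega<1/\sqrt2$, the optimal distortion is $\beta/2$. If $\omega\ge1/\sqrt2$ and $d\ge2$, it is at least the right-hand side of (1).*

## 5 Robust Aggregation in the Euclidean Norm

In the Euclidean norm, decoding the files jointly still helps below the threshold, even when no worker can be exposed. The PS can arrange its estimates so that no single set of $q$ workers could have spoiled many of them.

Fix the reports on a file $F$. For a possible set of adversaries $Z\subseteq F$, let

$$R_Z=\{g:\ \|g-x_{F,v}\|_2\le\tau\text{ for all }v\in F\setminus Z\}.$$

An estimate $o$ *misses* $Z$ if it is incorrect for some $g\in R_Z$. If $Z\cup Z'\ne F$, the two explanations share an honest worker, so every point of $R_Z$ is within $2\tau$ of every point of $R_{Z'}$. The following dimension-free lemma bounds the unavoidable loss in terms of the remaining pairs.

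**Lemma 2.** *Give the sets $Z\subseteq F$ nonnegative weights $m(Z)$, and put $b=\sum_{Z\cup Z'=F}m(Z)m(Z')$, summed over ordered pairs. Some estimate misses total weight at most $\sqrt{b/\kappa}$ in each of these cases:*

*(a) $c>\sqrt2$ and $\kappa=\dfrac{c^2-2}{2(c^2-1)}$.*

*(b) $0\le a<\min\{1,c^2-1\}$, all sets of positive weight have size at most $ar$, and $\kappa=(1-a)\Big(1-\dfrac{a}{c^2-1}\Big)$.*

Linear programming duality converts this statement about one file into a decoder for the whole cluster.

**Theorem 4.** *Consider the Euclidean norm in any dimension.*

*(a) If $c>\sqrt2$, then*

$$\epsilon^*(c)\le\sqrt{\frac{2(c^2-1)}{c^2-2}}\ \sqrt\beta.$$

*(b) If $a$ and $\kappa$ are as in Lemma 2(b), then $\epsilon^*(c)\le\Pr[X>ar]+\sqrt{\beta/\kappa}$. The second term can be omitted when $a<1/2$.*

For small $\delta$ we can also locate where the square-root behavior ends. The obstruction is a regular tetrahedron of side $2\tau$, whose circumradius is $\sqrt{3/2}\,\tau$.

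**Theorem 5.** *Consider the Euclidean norm. Fix $c$ and $\delta\in(0,1/2)$, and let $q=\lfloor\delta K\rfloor$. The following hold as $r\to\infty$.*

*(a) If $\sqrt{3/2}<c<2$ and $\delta^{2c^2-3}<1/2$, then $\liminf_K\epsilon^*(c)$ and $\limsup_K\epsilon^*(c)$ both equal $(2\delta)^{r/2+o(r)}$. The condition on $\delta$ is automatic for $c\ge\sqrt2$.*

*(b) If $1\le c<\sqrt{3/2}$ and $d\ge3$, then*

$$\liminf_{K}\epsilon^*(c)\ge\big(\sqrt6\,\delta(1-\delta)\big)^{r/2+o(r)}.$$

*This is exponentially larger than $(2\delta)^{r/2}$ when $\delta<1-\sqrt{2/3}$.*

**Remark 2.** The coins in Theorems 1 and 4 can be removed at an additive cost of $\sqrt{K/f}$, if running time is ignored. Both proofs bound events determined by the reports, the set $A$, and an independent coin for each file. For fixed reports, Hoeffding's inequality and a union bound over at most $2^K$ sets $A$ give one outcome of the coins that serves all of them.

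## 6 Distortion Fraction Evaluation

The table evaluates our formulas at cluster sizes considered in [1]. Each entry is a distortion fraction multiplied by $\binom Kr$, so it counts files of the Aspis assignment.

| $(K,q,r)$ | $c\ge2$, any norm (exact) | $c<2$, any norm (lower bound) | $c<2$, maximum norm, $d\ge2^{r-1}$ (exact) |
|---|---|---|---|
| $(21,4,3)$ | 28 | 30 | 106 |
| $(50,5,3)$ | 60 | 125 | 460 |
| $(100,5,5)$ | 126 | 6,125 | 45,126 |

**Example 1.** Take $r=3$, as in the training experiments of [1], with the Euclidean norm, $d\ge2$ and $q/K\to\delta$. Up to terms that vanish as $K\to\infty$,

$$\begin{aligned}
\delta/3\le\epsilon^*(c)&\le\delta&&\text{for }1\le c<2/\sqrt3,\\
3\delta^2/4\le\epsilon^*(c)&\le3\delta^2&&\text{for }2/\sqrt3<c<2,\\
\epsilon^*(c)&=4\delta^3&&\text{for }c\ge2.
\end{aligned}$$

The last line is Theorem 1. The middle line follows from Theorem 2 and from Theorem 4(b) with $a=1/3$.

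In the first line, the upper bound comes from copying a random report on the Aspis assignment. For the lower bound, let $g^1,g^2,g^3$ form an equilateral triangle of side $2\tau$ with center $g^0$. Its circumradius is $2\tau/\sqrt3$. The $i$th worker of each file reports the midpoint opposite $g^i$, and $Z_i$ consists of that worker. Lemma 1 applies with uniform $\pi_i$, $p=q/K$ and $\varphi=1$.

## 7 Conclusions and Future Work

Under worst-case honest errors, the Aspis value is attainable and optimal when the PS accepts twice the error of a worker. Any stricter requirement costs at least half of the exponent in the redundancy. With coordinate-wise tolerances in high dimension, it costs the whole advantage over voting.

Several questions remain. Theorems 2 and 4(a) leave a factor of order $\sqrt r$ for even $K$ and $r$. We have not determined the Euclidean base for $c<\sqrt2$ outside the range of Theorem 5(a). Finally, our lower bounds concern per-file accuracy and worst-case honest errors. Independent random errors, or accuracy requirements on the sum alone, need a separate analysis.

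## References

1. K. Konstantinidis and A. Ramamoorthy. Aspis: Robust detection for distributed learning. arXiv:2108.02416.
2. K. Konstantinidis, N. Vaswani and A. Ramamoorthy. Detection and mitigation of Byzantine attacks in distributed training. arXiv:2208.08085.
3. L. Chen, H. Wang, Z. Charles and D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. ICML, 2018.
4. S. Rajput, H. Wang, Z. Charles and D. Papailiopoulos. DETOX: A redundancy-based framework for faster and more robust gradient aggregation. NeurIPS, 2019.
5. K. Konstantinidis and A. Ramamoorthy. ByzShield: An efficient and robust system for distributed training. arXiv:2010.04902.
6. C. Hofmeister, L. Maßny, E. Yaakobi and R. Bitar. Byzantine-resilient gradient coding through local gradient computations. *IEEE Trans. Inf. Theory* 71(4), 2025.
7. A. Rajesh, N. Karamchandani and V. M. Prabhakaran. Byzantine-resilient distributed computation via task replication and local computations. ITW, 2025.
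8. A. Wüllner, C. Hofmeister and L. Massny. A unifying perspective on Byzantine-resilient gradient coding. arXiv:2612.48108.
9. Verde: Verification via refereed delegation for machine learning programs. arXiv:2502.19405.
10. TAO: Tolerance-aware optimistic verification for floating-point neural networks. arXiv:2510.16028.
11. G. Baruch, M. Baruch and Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. NeurIPS, 2019.
12. S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli* 21(4), 2015.
13. D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR* 17, 2016.
14. M. Cambus, D. Melnyk, T. Milentijević and S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887.
15. H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.* 123, 1901.
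16. J. F. Buss and J. Goldsmith. Nondeterminism within P. *SIAM J. Comput.* 22(3), 1993.
17. A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.
18. P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

## A Appendix

We rescale so that $\tau=1$. We write $(n)_k$ for the number of ordered $k$-tuples of distinct elements of an $n$-set.

### A.1 Proof of Theorem 1

*Lower bound.* Fix an assignment. By averaging, some $2q$-set $S$ contains the groups of at least a fraction $\beta$ of the files. Split $S$ into $q$-sets $L$ and $R$, and take $z$ with $\|z\|>c$.

On files inside $S$, the workers in $L$ report $z$ and those in $R$ report $-z$. On the other files, the truth and all reports equal $z$. These reports arise from two scenarios: $A=L$ with truth $-z$ inside $S$, and $A=R$ with truth $z$ inside $S$. No estimate is correct for both $z$ and $-z$, so one scenario has distortion at least $\beta/2$.

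*Upper bound.* Enlarge $A$ if necessary so that $|A|=q$. Every refuted set meets $A$. This holds in step 1 because honest reports are consistent, and it is preserved under supersets. The other rule also preserves it: if $P\cap A=\emptyset$, then $P\cup\{v\}$ meets $A$ for only $q$ choices of $v$. In particular, $\emptyset$ is not refuted.

For an unrefuted $P$ with $|P|<r$, put

$$N(P)=\{v\notin P:\ P\cup\{v\}\text{ is refuted}\}.$$

By step 2, $|N(P)|\le q$, and $N(P)\subseteq N(P')$ whenever $P\subseteq P'$ are two such sets. Let $E=N(\emptyset)$ and $e=|E|$. Then $E\subseteq A\cap N(P)$, so

$$|A\cup N(P)|\le2q-e.\tag{2}$$

Call an ordered tuple $(v_1,\dots,v_r)$ of distinct workers *bad* if scanning it ends with $P\subseteq A$. A tuple that is not bad gives an estimate within distance $2$ of the truth. The expected distortion is therefore at most $T/(K)_r$, where $T$ is the number of bad tuples.

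There are $(e)_r$ tuples inside $E$. In any other bad tuple, let $v_{i+1}$ be the first entry outside $E$. It is accepted, so it is one of the $q-e$ workers in $A\setminus E$.

Consider a later position $j$, and let $P$ be the set accepted before it. Each of $v_1,\dots,v_j$ is either accepted, and so lies in $A$, or rejected, and so lies in $N(P)$. By (2), given the earlier entries, there are at most $2q-e-(j-1)$ choices for $v_j$. Hence

$$T\le(e)_r+\sum_{i=0}^{r-1}(e)_i\,(q-e)\,(2q-e-i-1)_{r-i-1},$$

where terms with $i>e$ or $e=q$ are zero.

Now classify the $r$-tuples from a $(2q-e)$-set containing $E$ by their first entry outside $E$. This gives

$$(2q-e)_r=(e)_r+\sum_{i=0}^{r-1}(e)_i\,(2q-2e)\,(2q-e-i-1)_{r-i-1}.$$

Comparing the two displays,

$$T\le\tfrac12\big[(2q-e)_r+(e)_r\big]\le\tfrac12(2q)_r.$$

Dividing by $(K)_r$ gives $\beta/2$. ∎

### A.2 Proof of Theorem 2

Let $h=\lceil r/2\rceil$. We may assume $q\ge h$, since otherwise (1) is trivial. Fix an assignment. By averaging, there is a partition $\mathcal U=L\cup R$ with $|L|=\lceil K/2\rceil$ such that a fraction

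$$\varphi\ge\binom{|L|}{h}\binom{|R|}{r-h}\Big/\binom Kr$$

of the files has $|F\cap L|=h$.

On these files, let $L$ report a unit vector $z$ and let $R$ report $-z$. Set

$$g^0=0,\qquad(g^1,Z_1)=(-2z,\ F\cap L),\qquad(g^2,Z_2)=(2z,\ F\cap R).$$

Condition 1 of Lemma 1 holds, and condition 2 holds because $\|g^1-g^2\|=4>2c$. Let $\pi_1$ and $\pi_2$ be uniform on the $q$-subsets of $L$ and $R$, respectively. Since $r-h\le h$ and $q\le|R|\le|L|$,

$$\Pr_{\pi_2}[Z_2\subseteq A]=\prod_{j=0}^{r-h-1}\frac{q-j}{|R|-j}\ \ge\ \prod_{j=0}^{h-1}\frac{q-j}{|L|-j}=\Pr_{\pi_1}[Z_1\subseteq A].$$

Lemma 1 with $n=2$ and $p=\binom qh/\binom{|L|}h$ gives (1).

Now let $r=2h$ and let $K$ be even. We have $(2n)_{2h}\le4^h(n)_h^2$ and the standard bound $\binom{2h}h\ge4^h/(2\sqrt h)$. Together they give

$$\binom nh^2\ge\frac{1}{\sqrt{2r}}\binom{2n}{r}.$$

Applying this with $n=q$ and $n=K/2$ shows that the right-hand side of (1) is at least $\sqrt\beta/(2\sqrt{2r})$. ∎

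### A.3 Proof of Theorem 3

*Upper bound.* Use the Aspis assignment, and enlarge $A$ to size $q$. In each file, discard one uniformly random report if $r$ is even, and output the coordinate-wise median of the remaining reports.

If most of these reports are honest, each coordinate of the median lies between two honest values, so the error is at most $1$. This always happens when $|F\cap A|<r/2$, and it happens with probability $1/2$ when $|F\cap A|=r/2$. For a uniformly random file, $|F\cap A|$ is distributed as $X$. So the distortion is at most $\epsilon^{\rm maj}$.

*Lower bound.* Fix any assignment and a file $F$. Give each of the $2^{r-1}$ unordered pairs $\{Z,F\setminus Z\}$ its own coordinate, and set all unused coordinates to zero. Choose signs with $\sigma(F\setminus Z)=-\sigma(Z)$. In the coordinate of $\{Z,F\setminus Z\}$, the workers in $Z$ report $\sigma(Z)$ and the others report $-\sigma(Z)$.

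Let $g^Z$ equal $-2\sigma(Z)$ in that coordinate and zero elsewhere. Every report from outside $Z$ is valid for $g^Z$. Draw a uniform $q$-set $A$ and set $g_F=g^{F\cap A}$ for every file. This is a scenario, and its reports do not depend on $A$.

Since $\|g^Z-g^{F\setminus Z}\|_\infty=4$, any estimate is incorrect for at least one member of each pair. Moreover,

$$\Pr[F\cap A=Z]=\binom{K-r}{q-|Z|}\Big/\binom Kq.$$

The larger member of a pair is no more likely than the smaller one. Indeed, $\binom ni\le\binom nj$ whenever $i\le j$ and $i+j\le n$, and here $i+j=2q-r\le K-r$. Summing the smaller probability over all pairs gives $\epsilon^{\rm maj}$. Thus every file is distorted with at least this probability. ∎

### A.4 Proof of Corollary 1

Let $\omega<1/\sqrt2$. Run Algorithm 1 with the new notion of validity and with nonzero witnesses. The count of bad tuples in A.1 used only that honest reports are consistent, so it still applies.

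If the final set contains an honest worker, that worker's report is nonzero. It makes an angle of at most $\arcsin\omega<\pi/4$ with both the truth and the witness. These two vectors therefore have positive inner product. The lower bound in A.1 also applies, since no vector has positive inner product with both $z$ and $-z$.

For $\omega\ge1/\sqrt2$, repeat A.2 in two coordinates. Let $L$ report $(\frac12,\frac12)$ and let $R$ report $(\frac12,-\frac12)$. Take $g^0=(1,0)$, $g^1=(0,-1)$ and $g^2=(0,1)$. Every distance required in condition 1 of Lemma 1 equals $1/\sqrt2$, and condition 2 holds because $g^1=-g^2$. ∎

### A.5 Proof of Lemma 2

Discard the sets with $m(Z)=0$ or $R_Z=\emptyset$. They contribute no missed weight, and discarding them cannot increase $b$. Put $m_0=m(F)$. Note that $b\ge m_0^2$ and $\kappa\le1$, so we are done if no proper subset of $F$ remains.

*Choice of the estimate.* For each remaining $Z\ne F$, the set $R_Z$ is compact. Let $\phi_Z(o)=\max_{g\in R_Z}\|g-o\|$. Choose $o$ to minimize the convex, coercive function

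$$\sum_{Z\ne F}m(Z)\max\{0,\ \phi_Z(o)-c\}.$$

When $\phi_Z(o)>0$, the subdifferential of $\phi_Z$ at $o$ is the convex hull of the vectors $(o-g)/\|o-g\|$, taken over the farthest points $g\in R_Z$. By optimality there are $w_Z\in[0,1]$ and $s_Z\in\partial\phi_Z(o)$ with

$$\sum_{Z\ne F}m(Z)\,w_Z\,s_Z=0,$$

where $w_Z=1$ if $\phi_Z(o)>c$ and $w_Z=0$ if $\phi_Z(o)<c$.

Put $t=\sum_{Z\ne F}m(Z)w_Z$. The missed weight is at most $m_0+t$, so we may assume $t>0$. Expanding each $s_Z$ as a convex combination gives a finitely supported random pair $(Z,g)$ with the following properties:

- the set $Z$ has probability $m(Z)w_Z/t$;
- $g\in R_Z$ and $\|g-o\|\ge c$;
- the unit vector $u=(g-o)/\|g-o\|$ has mean zero.

Let $(Z',g',u')$ be an independent copy, and let $C$ be the event $Z\cup Z'=F$. It suffices to prove $\Pr[C]\ge\kappa$, because then

$$b\ge m_0^2+2m_0t+t^2\Pr[C]\ge\kappa(m_0+t)^2.$$

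Outside $C$, both $g$ and $g'$ are within distance $1$ of a common report. Writing $\ell=\|g-o\|$ and $\ell'=\|g'-o\|$, we get

$$4\ge\|g-g'\|^2=(\ell-\ell')^2+\ell\ell'\|u-u'\|^2\ge2c^2\big(1-\langle u,u'\rangle\big).$$

Set $\gamma=\sqrt{1-1/c^2}$. Since also $\langle u,u'\rangle\ge-1$, we always have

$$\langle u,u'\rangle\ge2\gamma^2-1-2\gamma^2\,\mathbf 1_C.\tag{3}$$

*Case (a).* The left-hand side of (3) has mean zero. Hence $\Pr[C]\ge(2\gamma^2-1)/(2\gamma^2)=\kappa$.

*Case (b).* Since $|Z|\le ar$, some $v\in F$ has $p:=\Pr[v\notin Z]\ge1-a$. Put $y=x_{F,v}-o$. When $v\notin Z$, we have $\|\ell u-y\|\le1<\ell$. Thus $y\ne0$ and

$$2\ell\langle u,y\rangle\ge\ell^2-1+\|y\|^2\ge2\|y\|\sqrt{\ell^2-1}.$$

It follows that $\langle u,y/\|y\|\rangle\ge\gamma$ on this event. So $\bar u=\mathbb E[u\,\mathbf 1_{v\notin Z}]$ has norm at least $\gamma p$, while $\mathbb E[u\,\mathbf 1_{v\in Z}]=-\bar u$.

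Let $B$ be the event $\{v\notin Z,\ v\in Z'\}$. Exchanging the two copies preserves $C$ and maps $B$ to an event disjoint from $B$. Hence $\Pr[C\cap B]\le\Pr[C]/2$. Multiplying (3) by $\mathbf 1_B$ and taking expectations gives

$$-\gamma^2p^2\ge-\|\bar u\|^2\ge(2\gamma^2-1)\,p(1-p)-\gamma^2\Pr[C].$$

Since $(1-\gamma^2)/\gamma^2=1/(c^2-1)$, this rearranges to

$$\Pr[C]\ge p\Big(1-\frac{1-p}{c^2-1}\Big)\ge\kappa.\qquad∎$$

### A.6 Proof of Theorem 4

Use the Aspis assignment and fix the reports. In case (a), call every $Z\subseteq F$ *admissible*. In case (b), call $Z$ admissible if $|Z|\le ar$. For any $A$ with $|A|\le q$, the fraction of files with $F\cap A$ inadmissible is zero in case (a) and at most $\Pr[X>ar]$ in case (b). It remains to bound the distortion on the other files.

For each file, only finitely many families of admissible sets can occur as the family missed by an estimate. Let $O_F$ contain one estimate for each family that occurs. The decoder will draw $\hat g_F$ from a distribution $\nu_F$ on $O_F$.

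Let $\mathcal Y$ be the polytope of nonnegative variables $m_F(Z)$, for admissible $Z\subseteq F$, and $y_P$, for $P\subseteq\mathcal U$ with $|P|\le r$, subject to

$$\sum_{Z\supseteq P}m_F(Z)\le y_P\quad(P\subseteq F),\qquad\sum_{|P|=j}y_P\le\binom qj\quad(0\le j\le r).$$

Consider the bilinear payoff

$$\Lambda(\nu,m)=\frac1f\sum_F\sum_Zm_F(Z)\Pr_{o\sim\nu_F}[o\text{ misses }Z].$$

Every set $A$ with $|A|\le q$ gives a point of $\mathcal Y$. Take $y_P=\mathbf 1_{P\subseteq A}$, and let $m_F$ be the unit mass at $F\cap A$ if that set is admissible, and zero otherwise. At this point, $\Lambda$ bounds the distortion contributed by the files with $F\cap A$ admissible.

Now take any point of $\mathcal Y$, and let $b_F$ be the quantity $b$ of Lemma 2 for the weights $m_F$. If $Z\cup Z'=F$, then $Z\supseteq P$ and $Z'\supseteq F\setminus P$ for some $P\subseteq F$. Therefore

$$\sum_Fb_F\le\sum_F\sum_{P\subseteq F}y_P\,y_{F\setminus P}\le\sum_{j=0}^r\binom qj\binom q{r-j}=\binom{2q}r.$$

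The second inequality holds because each ordered pair of disjoint sets of total size $r$ comes from exactly one file.

By Lemma 2 and the concavity of the square root, some choice of estimates has

$$\Lambda\le\frac1f\sum_F\sqrt{b_F/\kappa}\le\sqrt{\beta/\kappa}.$$

By von Neumann's minimax theorem, a single $\nu$ satisfies this bound on all of $\mathcal Y$. It depends only on the reports, so it defines a decoder.

If $a<1/2$, no two admissible sets cover $F$. Then every $b_F$ is zero, and so is the value of the game. ∎

### A.7 Proof of Theorem 5

*(a)* As $K\to\infty$, we have $\beta\to(2\delta)^r$, and $X$ converges in distribution to $\mathrm{Bin}(r,\delta)$. The bound (1) tends to

$$\tfrac12\binom r{\lceil r/2\rceil}\delta^{\lceil r/2\rceil}\,2^{-\lfloor r/2\rfloor}=(2\delta)^{r/2+o(r)}.$$

For the upper bound, the hypotheses allow us to fix $0\le a<\min\{1,c^2-1\}$ with $\delta^{2a-1}\le1/2$. Then

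$$\Pr[\mathrm{Bin}(r,\delta)>ar]\le2^r\delta^{ar}\le(2\delta)^{r/2}.$$

Theorem 4(b) gives $\limsup_K\epsilon^*(c)\le(1+\kappa^{-1/2})(2\delta)^{r/2}$.

*(b)* The optimum is nonincreasing in $r$, because the PS can ignore an extra worker on each file. Rounding $r$ up, we may assume that $6$ divides $r$.

Call a quadruple $(Z_1,\dots,Z_4)$ of subsets of $F$ *tetrahedral* if every worker of $F$ lies in exactly two of the sets, and each of the six pairs occurs for $r/6$ workers.

Let $g^1,\dots,g^4$ be the vertices of a regular tetrahedron with side $2$ and center $g^0$. Given a tetrahedral quadruple, let each worker in $Z_i\cap Z_j$ report the midpoint of the other two vertices. Every report is at distance $1/\sqrt2$ from $g^0$, and every report from outside $Z_i$ is at distance $1$ from $g^i$. The smallest ball containing the vertices has radius $\sqrt{3/2}>c$. So conditions 1 and 2 of Lemma 1 hold.

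For condition 3, put

$$\lambda=6^{1/4}\sqrt{\delta(1-\delta)}<1,\qquad M=\lceil(r+1)^6\lambda^{-r}\rceil.$$

Draw four lists, each of $M$ independent uniform $q$-sets, and let $\pi_i$ be uniform on the $i$th list. For a file $F$, let $Y$ count the ways to choose one entry from each list so that their intersections with $F$ are tetrahedral. If $Y>0$, the file is ambiguous with $p=1/M$.

The distribution of $Y$ does not depend on $F$. As $K\to\infty$, the $4M$ intersections converge to independent random subsets of $F$, each containing every worker independently with probability $\delta$. We estimate $\Pr[Y>0]$ in this limit.

For $J\subseteq\{1,2,3,4\}$, let $p_J$ be the probability that independent subsets $(Z_i)_{i\in J}$ extend to a tetrahedral quadruple. Write $p_*$ for the case $J=\{1,2,3,4\}$, and note that $p_\emptyset=1$. The extendable tuples form a single orbit under permutations of $F$. Conditioned on any one of them, the whole quadruple is therefore tetrahedral with probability $p_*/p_J$.

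It follows that two choices of entries that coincide exactly in the lists of $J$ both succeed with probability $p_*^2/p_J$. There are at most $M^{8-|J|}$ such pairs of choices, and $\mathbb EY=M^4p_*$. Hence

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_J\frac1{M^{|J|}p_J}.\tag{4}$$

Let $j=|J|\ge1$. Every set in an extendable tuple has size $r/2$, so each such tuple has probability $(\delta(1-\delta))^{jr/2}$. The number of these tuples is a multinomial coefficient with at most six parts. By the standard bound for type classes, it is at least $(r+1)^{-6}\exp(rH_j)$, where $H_j$ is the entropy of the proportions:

$$H_1=\ln2,\qquad H_2=\tfrac13\ln6+\tfrac23\ln3,\qquad H_3=H_4=\ln6.$$

In each case $H_j\ge\frac j4\ln6$, so $p_J\ge(r+1)^{-6}\lambda^{jr}$. All sixteen terms in (4) are thus at most $1$. The Cauchy–Schwarz inequality gives $\Pr[Y>0]\ge1/16$.

For every assignment, some choice of the lists therefore makes a fraction at least $1/16-o(1)$ of the files ambiguous. The $o(1)$ term vanishes as $K\to\infty$ and does not depend on the assignment. Lemma 1 with $n=4$ yields

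$$\liminf_K\epsilon^*(c)\ge\frac1{64M}=\lambda^{r+o(r)}.$$

Finally, $\lambda^2=\sqrt6\,\delta(1-\delta)$ exceeds $2\delta$ exactly when $\delta<1-\sqrt{2/3}$. ∎
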